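# On a Virtual Network Function Placement Problem with Uncapacitated Links: The Optimal Approximation Factor under Bounded Overload

Claude

*Autonomous unpublished manuscript*

**Abstract**

A virtualized service can be installed on any node of a network, but each instance has a limited capacity and each demand must meet an instance along a simple path. Addis, Carello and Gao studied formulations that minimize the number of instances. They gave lower bounds based on articulation points and on bin packing, but no approximation guarantee.

We consider their single service problem on symmetric networks with uncapacitated links, with at most one instance of capacity $q$ per node and largest demand $d_{\max}$. For every $\gamma\in[0,1/2]$, we round a linear relaxation in polynomial time to at most $3-2\gamma$ times its value, with load at most $(1+\gamma)q+d_{\max}$ on each instance. In particular, twice the optimal number of instances suffices with load at most $3q/2+d_{\max}$. No constant overload permits a factor below two, even on stars, unless Vertex Cover admits such a factor. For equal demands we obtain a factor three without overload; whether two is attainable there remains open.

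*Keywords:* Virtual Network Functions, Location, Simple paths, Hard capacities, LP rounding, Approximation algorithms

## 1. Introduction

Network operators increasingly run firewalls, proxies and similar services as software on general purpose servers. Such Virtual Network Functions (VNFs) can be placed almost anywhere. The operator must therefore decide how many instances to run, where to run them, and which traffic each one processes.

Addis, Carello and Gao [1] isolate a basic version of this problem. All demands need the same service, every node can host one capacitated instance, and every demand must follow a simple path through the instance that serves it. The number of instances is to be minimized. They compare two formulations and test them with capacitated and with uncapacitated links. This paper concerns the second regime, which makes up half of their test bed.

### 1.1. Two sources of difficulty: topology and service capacity

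Even with uncapacitated links, two effects force instances to be installed. The first is topological: a simple path cannot cross an articulation point and come back [1, Property 2.2]. The second is volume: the number of instances is at least the total demand divided by the service capacity [1, inequality VI2].

The difficulty lies in their interaction. An instance on an articulation point is reachable by every demand that crosses it. Once that instance is saturated, the remaining demands must be served on one side or on the other. These choices can encode an arbitrary Vertex Cover instance.

### 1.2. A short literature review

Complexity results for the problem are given in [2]. Related placement problems have logarithmic approximations. Lukovszki, Rost and Schmid [14] obtain one for capacitated middleboxes from Wolsey's submodular covering theorem [18]. Sang et al. [16] obtain one for fixed routes with several instances per node, and solve exactly the case of upstream flows on a tree. Charikar et al. [5] include link capacities, allow routes to revisit nodes, and serve a $1-\delta$ fraction of the traffic within a factor $O(\delta^{-2}\log n)$ of the optimal cost.

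The closest work is on covering with hard capacities. Chuzhoy and Naor [7] gave a factor 3 for unweighted capacitated Vertex Cover on simple graphs, and Gandhi et al. [9] improved it to 2. Building on Cheung, Goemans and Wong [6], Kao [11] and Wong [19] obtained a factor $f$ when each demand can use at most $f$ locations. Even et al. [8] solve the case of intervals on a line exactly.

### 1.3. Some remarks on the state of the art

In our problem a demand may be able to use every node, so the factor $f$ can be as large as the network. For equal demands $d$, Wolsey's theorem gives a factor $1+\ln(q/d)$. We know of no published constant factor, even on trees, and of no constant bound on the integrality gap of the formulations in [1].

### 1.4. Paper contribution

For symmetric networks with uncapacitated links, we prove the following.

- A polynomial algorithm installs at most twice the optimal number of instances, each with load at most $3q/2+d_{\max}$. The guarantee is relative to a linear relaxation.
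- The factor two is optimal for every constant overload, provided that Vertex Cover has no factor below two. The proviso follows from the Unique Games Conjecture [12] and, according to a recent preprint [15], from P $\ne$ NP.
- The same algorithm trades instances against load, down to a factor three with load $q+d_{\max}$. For equal demands this solution respects all capacities.

The main new step reduces any fractional solution to one in which each demand uses at most two undecided nodes. It needs at most one extra instance for each node that is fully opened.

We do not determine the best factor without overload, which for equal demands is left between two and three. Binding link capacities are covered only on trees.

Section 2 describes the problem and its block structure. Section 3 gives the relaxation and the main theorem, whose two steps are proved in Appendix A. Section 4 discusses the limits of the guarantee, and Section 5 concludes.

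## 2. Problem description and properties

The network $G(N,A)$ is connected and *symmetric*: the reverse of every arc is present. Each demand $k\in D$ has an origin $o_k$, a destination $t_k\ne o_k$, and an amount $0<d_k\le q$. We write $d(D)=\sum_k d_k$ and $d_{\max}=\max_k d_k$.

A solution installs one instance on each node of a set $S\subseteq N$. It assigns every demand to one node of $S$ and routes it on a simple path through that node. The *load* of an instance is the total amount assigned to it, and the solution is *feasible* if all loads are at most $q$. We denote by OPT the least size of $S$ in a feasible solution. Links are uncapacitated throughout.

### 2.1. General remarks

For general demands, some overload is unavoidable in polynomial time unless P = NP. Indeed, on two adjacent nodes with $q=d(D)/2$, deciding feasibility is the Partition problem.

Our guarantees extend directly to two other settings. On a tree the routes are unique, so link capacities can be checked in advance. If all demands request the same chain of services of equal capacity, the problem reduces to a single service by co-location [1, Property 2.1].

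### 2.2. Impact of blocks and articulation points

The *blocks* of $G$ are its biconnected components, including bridges. They can be computed in linear time [10]. Joining each block to the nodes it contains gives a tree, which we root at an arbitrary node $r\in N$.

The parent of a block $B$ in this tree is its *top* $\tau(B)$, and we put $B^\circ=B\setminus\{\tau(B)\}$. Every node $i\ne r$ belongs to $B^\circ$ for exactly one block, denoted $B(i)$.

Let $E_k$ be the set of nodes lying on some simple path from $o_k$ to $t_k$. These are the nodes that can serve demand $k$. Let $\mathcal B_k$ be the set of blocks on the tree path from $o_k$ to $t_k$.

**Property 2.1.** The set $E_k$ is the union of the blocks in $\mathcal B_k$, and a simple route through any node of $E_k$ can be found in polynomial time. Moreover, there is a node $a_k$ such that $\mathcal B_k$ is the union of at most two sequences $B_1,\dots,B_m$, called *legs*, with

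$$\tau(B_1)=a_k,\qquad \tau(B_{h+1})\in B_h^\circ\quad(1\le h<m).$$

Consequently $E_k=\{a_k\}\cup\bigcup_{B\in\mathcal B_k}B^\circ$.

*Proof.* A simple path cannot enter any other block, since it would have to return through the same articulation point.

Conversely, let $i\in B\in\mathcal B_k$. The tree path enters and leaves $B$ at two distinct nodes. If $i$ is one of them, any simple path between them in $B$ contains $i$. Otherwise $B$ is 2-connected, and Menger's theorem gives two paths from $i$ to these nodes that share only $i$. Adding simple paths in the other blocks of $\mathcal B_k$ gives the route.

If the highest vertex of the tree path is a node, let $a_k$ be that node. If it is a block, let $a_k$ be its top. The two descending parts of the path give the legs, which in the second case share their first block. ■

## 3. Mathematical formulation

Table 1 collects the notation.

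| Symbol | Meaning |
|---|---|
| $E_k$, $a_k$ | nodes that can serve demand $k$, and the highest of them |
| $\tau(B)$, $B^\circ$ | top of block $B$, and its other nodes |
| $y_i$ | opening of an instance on node $i$ |
| $z_i^k$ | share of demand $k$ served on node $i$ |

*Table 1: Notation*

By Property 2.1, routing variables are not needed. We use the relaxation

$$\min\ \sum_{i\in N}y_i \tag{1}$$

$$\sum_{i\in N}z_i^k=1\qquad\forall k\in D \tag{2}$$

$$z_i^k=0\qquad\forall k\in D,\ i\notin E_k \tag{3}$$

$$0\le z_i^k\le y_i\le1\qquad\forall k\in D,\ i\in N \tag{4}$$

$$\sum_{k\in D}d_kz_i^k\le q\,y_i\qquad\forall i\in N. \tag{5}$$

Constraints (3) extend the articulation point preprocessing of [1] to all demands, and (5) is implied by inequality VI1 of [1]. Hence the rounding below applies to the relaxation of either formulation of [1], once (3) and VI1 are added.

A *split assignment* is a nonnegative vector $z$ satisfying (2) and (3). Its load on node $i$ is $\sum_kd_kz_i^k$. We use the following known result.

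**Remark 3.1** ([13, 17]). A split assignment can be turned in polynomial time into an integral assignment within its support, increasing each load by at most $d_{\max}$. If all demands equal $d$, the number $q/d$ is an integer and all loads are at most $q$, then integrality of flows gives an integral assignment with loads at most $q$.

### 3.1. Relation between the relaxation and integer solutions

**Theorem 3.1.** Let $G$ be symmetric with uncapacitated links, let $(y,z)$ satisfy (2)–(5) with value $\Lambda=\sum_iy_i$, and let $\gamma\in[0,1/2]$ be rational. One can compute in polynomial time a set $S$ with

$$|S|\le 2\Lambda+(1-2\gamma)\frac{d(D)}q\le(3-2\gamma)\Lambda$$

and a split assignment to $S$ with loads at most $(1+\gamma)q$. One can also assign every demand to a single node of $S$, on a simple path, with loads at most $(1+\gamma)q+d_{\max}$.

The proof passes through an intermediate kind of solution.

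**Definition 3.1.** A *reduced solution* consists of disjoint sets $K,L\subseteq N$, values $0<y_i<1/2$ for $i\in L$, and a split assignment $z$ supported on $K\cup L$, such that:

1. every node of $K$ has load at most $q$;
2. every $i\in L$ has load at most $qy_i$, and $z_i^k\le y_i$ for all $k$;
3. every demand has a positive share on at most two nodes of $L$.

Its *weight* is $|K|+2\sum_{i\in L}y_i$.

The nodes of $K$ are opened, and those of $L$ are undecided.

**Property 3.1.** From a solution of (2)–(5) of value $\Lambda$, one can compute in polynomial time a reduced solution of weight at most $2\Lambda$.

The idea is to push fractional openings towards the root until they add up to one. Merging openings is a standard device in capacitated covering (see, e.g., [3]). Here it meets an obstacle: a demand cannot follow the opening above its highest node $a_k$.

We show that such a demand always has a fully opened node below $a_k$. Just above that node we open one auxiliary instance, called a *port*, and leave the obstructing share there. Ports also receive the shares that a demand has on undecided nodes in the middle of a leg. Each port receives load from at most one unit of opening, so it stays within capacity. Each is paid for by a different fully opened node.

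**Property 3.2.** From a reduced solution of weight $\omega$, one can compute in polynomial time a set $S$ with $|S|\le\omega+(1-2\gamma)d(D)/q$ and a split assignment to $S$ with loads at most $(1+\gamma)q$.

Here we double the openings on $L$ and let each node of $L$ serve at most half of any demand. By condition 3, the loads on $K$ are then affine functions of the openings. As in [6, 11, 19], we bound the number of fractional openings by the number of capacity equations. As in Beck and Fiala [4], we discard equations that can no longer be violated by much.

*Proof of Theorem 3.1.* Properties 3.1 and 3.2 give the first bound on $|S|$ and the split assignment. Summing (5) over all nodes gives $d(D)/q\le\Lambda$, and hence the second bound. Remark 3.1 gives the integral assignment, and Property 2.1 gives the routes. ■

**Corollary 3.1.** For a feasible instance on a symmetric network with uncapacitated links, one can compute in polynomial time:

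1. at most $2\,\mathrm{OPT}$ instances with loads at most $3q/2+d_{\max}$;
2. at most $3\,\mathrm{OPT}$ instances with loads at most $q+d_{\max}$;
3. a feasible solution with at most $3\,\mathrm{OPT}$ instances, if all demands are equal.

*Proof.* An optimal solution of (1)–(5) has value at most OPT. Take $\gamma=1/2$ for the first statement and $\gamma=0$ for the second. For the third, first round $q$ down to a multiple of the common demand, which preserves the feasible solutions. Then take $\gamma=0$ and use the second part of Remark 3.1. ■

The next example shows that the coefficient two is necessary for the relaxation.

**Example 3.1.** Take a star whose leaves form $M$ groups of $n$ nodes. Create a unit demand for every pair of leaves in the same group, and let $q=n$. Opening every leaf by $1/2$ and sharing each demand equally between its endpoints satisfies (2)–(5), with value $Mn/2$.

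Now allow loads up to $\beta q$, for a constant $\beta\ge 1$. The centre serves demands of at most $\beta n$ groups, and each other group needs at least $n-1$ instances. For $M=n^2$, the ratio $(M-\beta n)(n-1)/(Mn/2)$ tends to two.

For unit demands and integer $q$, the worst-case integrality gap of (1)–(5) therefore lies between two and three.

## 4. Limits of the guarantee

### 4.1. The factor two cannot be improved

**Theorem 4.1.** Let $\alpha,\beta\ge1$ be constants. Suppose that a polynomial algorithm returns at most $\alpha\,\mathrm{OPT}$ instances with loads at most $\beta q$, on every feasible instance on a star with unit demands and uncapacitated links. Then Vertex Cover has a polynomial $\alpha/(1-\varepsilon)$-approximation for every fixed $\varepsilon\in(0,1)$.

*Proof.* Let $H$ be a simple graph with $n$ vertices and minimum vertex cover size $c\ge1$. Put $q=n$ and $M=\lceil\beta n/\varepsilon\rceil$. Build a star whose leaves are the vertices of $M$ copies of $H$. For every edge of every copy, create a unit demand between its endpoints. Installing a minimum vertex cover in each copy is feasible, so $\mathrm{OPT}\le Mc$.

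In the solution returned, the centre serves at most $\beta n\le\varepsilon M$ demands. Hence at least $(1-\varepsilon)M$ copies have no demand served at the centre. In each of these copies, the installed leaves form a vertex cover. The smallest such cover has size at most $\alpha c/(1-\varepsilon)$. ■

A factor below two for Vertex Cover is NP-hard under the Unique Games Conjecture [12], and the preprint [15] removes that conjecture. The first statement of Corollary 3.1 has loads at most $5q/2$. Its factor is therefore optimal among polynomial algorithms with constant overload, under either hardness assumption.

### 4.2. Impact of allowing several instances on a node

The lower bound relies on the limit of one instance per node. Without that limit, a greedy algorithm reaches the optimal number of instances. This extends the tree case of [16] to arbitrary origins and destinations.

**Property 4.1.** Suppose that $G$ is symmetric, links are uncapacitated, and a node may host any number of instances. One can compute in polynomial time a solution with at most the optimal number of instances and loads at most $q+d_{\max}$. For equal demands, one can compute an optimal feasible solution.

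*Proof.* By Remark 3.1, it suffices to find the least number of instances admitting a split assignment with loads at most $q$. For equal demands, we first round $q$ down as in Corollary 3.1.

Call $\tau(B(v))$ the parent of node $v$. Let $T_v$ consist of $v$ and its descendants, and let $D_v=\{k:a_k\in T_v\}$. By Property 2.1, demands in $D_v$ can be served only in $T_v$. Any other demand that can be served in $T_v$ can also be served at the parent of $v$.

Process the nodes with children before parents. Let $y_v$ be the least number of instances on $v$ that allows $D_v$ to be served, given the earlier choices. Maximum flow computations determine this number.

Let $y^*$ be an optimal solution that agrees with $y$ on the nodes before $v$. Then $e=y_v^*-y_v\ge0$. If $v=r$, optimality gives $e=0$. Otherwise, view the amounts that $y^*$ serves in $T_v$ as supplies in a flow problem. Removing $e$ instances from $v$ lowers the maximum flow by at most $qe$.

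By the choice of $y_v$, some flow still serves all of $D_v$. Augment it to a maximum flow, which keeps $D_v$ served. The unserved amount is at most $qe$ and belongs to demands outside $D_v$, so $e$ extra instances at the parent can serve it. We obtain an optimal solution that also agrees with $y$ on $v$, and induction concludes the proof. ■

## 5. Conclusions

For the single service problem of [1] on symmetric networks with uncapacitated links, we have shown that:

- with constant overload, two is the best approximation factor, provided that it is the best one for Vertex Cover;
- a relaxation using only assignment, opening and capacity constraints attains this factor, once each demand is restricted to the blocks it can visit.

Two questions remain open. The first is whether the factor two can be attained with load $q+d_{\max}$. In our analysis, a fully opened node has one spare unit of budget. It is spent on a port, so the capacity equation of that node is paid for either by overload or by a third unit. The second question is what factor can be attained on general networks when link capacities bind.

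## References

[1] B. Addis, G. Carello, and M. Gao, *On a virtual network functions placement and routing problem: Some properties and a comparison of two formulations*, Networks **75** (2020), 158–182.

[2] B. Addis, G. Carello, and M. Gao, *On the complexity of a virtual network function placement and routing problem*, Electron. Notes Discrete Math., ALIO/EURO special issue, 2018.

[3] S. Bandyapadhyay, S. Bhowmick, T. Inamdar, and K. Varadarajan, *Capacitated covering problems in geometric spaces*, arXiv:1707.05170.

[4] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. **3** (1981), 1–8.

[5] M. Charikar, Y. Naamad, J. Rexford, and X.K. Zou, *Multi-commodity flow with in-network processing*, arXiv:1802.09118.

[6] W.C. Cheung, M.X. Goemans, and S.C. Wong, *Improved algorithms for vertex cover with hard capacities on multigraphs and hypergraphs*, Proc. SODA, 2014, pp. 1714–1726.

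[7] J. Chuzhoy and J. Naor, *Covering problems with hard capacities*, SIAM J. Comput. **36** (2006), 498–515.

[8] G. Even, R. Levi, D. Rawitz, B. Schieber, S. Shahar, and M. Sviridenko, *Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs*, ACM Trans. Algorithms **4** (2008).

[9] R. Gandhi, E. Halperin, S. Khuller, G. Kortsarz, and A. Srinivasan, *An improved approximation algorithm for vertex cover with hard capacities*, J. Comput. Syst. Sci. **72** (2006), 16–33.

[10] J. Hopcroft and R. Tarjan, *Algorithm 447: Efficient algorithms for graph manipulation*, Commun. ACM **16** (1973), 372–378.

[11] M.-J. Kao, *Iterative partial rounding for vertex cover with hard capacities*, Proc. SODA, 2017, pp. 2638–2653.

[12] S. Khot and O. Regev, *Vertex cover might be hard to approximate to within $2-\varepsilon$*, J. Comput. Syst. Sci. **74** (2008), 335–349.

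[13] J.K. Lenstra, D.B. Shmoys, and É. Tardos, *Approximation algorithms for scheduling unrelated parallel machines*, Math. Program. **46** (1990), 259–271.

[14] T. Lukovszki, M. Rost, and S. Schmid, *Approximate and incremental network function placement*, arXiv:1706.06496.

[15] OpenAI, *The factor-two hardness threshold for vertex cover*, preprint, github.com/openai/math, 2026.

[16] Y. Sang, B. Ji, G.R. Gupta, X. Du, and L. Ye, *Provably efficient algorithms for joint placement and allocation of virtual network functions*, arXiv:1702.01154.

[17] D.B. Shmoys and É. Tardos, *An approximation algorithm for the generalized assignment problem*, Math. Program. **62** (1993), 461–474.

[18] L.A. Wolsey, *An analysis of the greedy algorithm for the submodular set covering problem*, Combinatorica **2** (1982), 385–393.

[19] S.C. Wong, *Tight algorithms for vertex cover with hard capacities on multigraphs and hypergraphs*, Proc. SODA, 2017; arXiv:1606.07861.

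## Appendix A. Additional proofs and properties

### A.1. Proof of Property 3.1

Call a node *full* if $y_i=1$ and *fractional* if $0<y_i<1$. We divide each share into a *movable* part $z_i^k$ and a *parked* part $\hat z_i^k$. Initially everything is movable. The sum $z+\hat z$ will always be a split assignment. We write $\ell(i)$ for its load on node $i$, and $\ell(X)=\sum_{i\in X}\ell(i)$.

The movable parts will always satisfy

$$z_i^k\le y_i,\qquad\sum_kd_kz_i^k\le qy_i. \tag{A.1}$$

We use two operations.

- A *transfer* from a fractional node $i$ to a non-full node $j$ takes $\delta=\min\{y_i,1-y_j\}$. It moves the fraction $\delta/y_i$ of every $z_i^k$ to $z_j^k$, and moves $\delta$ from $y_i$ to $y_j$. It preserves (A.1) and $\sum_i y_i$, and it raises $\ell(j)$ by at most $q\delta$. Afterwards $y_i=0$ or $y_j=1$.
- *Parking* $z_i^k$ at a node $j\in E_k$ adds $z_i^k$ to $\hat z_j^k$ and sets $z_i^k=0$. It preserves (A.1).

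Full nodes remain full under both operations.

**The procedure.** We process each block $B$ after all blocks whose top lies in $B^\circ$. Let $v=\tau(B)$. Step 2 decides whether a block is *marked*.

1. For every non-full $i\in B^\circ$ and every demand $k$ with $a_k=i$ and $z_i^k>0$, choose a leg of $k$ containing a marked block. Park $z_i^k$ at the top of the first marked block of that leg.
2. Fix an order on $B^\circ$. While $B^\circ$ contains two fractional nodes, make a transfer from its last fractional node to its first one. Declare $B$ *marked* if $B^\circ$ now contains a full node.
3. If $B^\circ$ contains a fractional node $w$ and $v$ is not full, make a transfer from $w$ to $v$. If $B^\circ$ still contains a fractional node, call it the *residual node* of $B$. In that case $v$ is full.
4. There are two cases.
   - If $B$ is marked, its *port* is $v$ when $v$ is not full. Otherwise its port is its residual node, if it has one.
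   - If $B$ is unmarked and has a residual node $w$, consider each demand $k$ with $z_w^k>0$. If a leg of $k$ contains $B$ and a later marked block, park $z_w^k$ at the top of the first marked block after $B$ on that leg.

Finally, if the root is not full, apply Step 1 to it and set $y_r=0$. This is allowed because every demand that can use $r$ has $a_k=r$.

The openings on $B^\circ$ do not change after $B$ has been processed. At the end, every fractional node is therefore a residual node.

**Property A1.** The procedure is well defined, and $z+\hat z$ remains a split assignment.

*Proof.* We first show that the leg required in Step 1 exists. All blocks of $\mathcal B_k$ have already been processed. Suppose that none is marked. Since $a_k=i$ is not full, $E_k$ contains no full node. Thus no block of $\mathcal B_k$ has a residual node, and $y_j=0$ for every $j\in E_k\setminus\{i\}$.

No share of $k$ has been parked so far. Such parking occurs only in Step 1 for $a_k$, or in Step 4 for a block of $\mathcal B_k$ with a residual node. Hence $z_i^k=1$, contradicting $z_i^k\le y_i<1$.

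After Step 1, a demand with a movable share on a non-full node $i\in B^\circ$ has $a_k\ne i$. By Property 2.1, $B\in\mathcal B_k$, so $B\subseteq E_k$. The transfers of Steps 2 and 3 therefore respect (3). Parking respects (3) because the top of any block on a leg of $k$ belongs to $E_k$. ■

**Property A2.** Shares are parked only at ports, and every load is always at most $q$.

*Proof.* Define the *zone* $Z(i)$ of a non-full node $i$ recursively. It consists of $i$ and the zones of all nodes in $C^\circ$, for every processed unmarked block $C$ with top $i$. Zones contain only non-full nodes.

In Step 1, the blocks preceding the first marked block on the chosen leg are unmarked, so the parking node belongs to $Z(i)$. In Step 4, for the same reason, the parking node belongs to

$$W=\bigcup_{j\in B^\circ}Z(j).$$

In both cases it is the non-full top of a marked block. It was then also non-full when that block was processed, so it is the port of that block.

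We maintain the invariant

$$\ell(Z(i))\le qy_i \tag{A.2}$$

for every non-full node $i$, until Step 2 of $B(i)$ begins. For the root, we maintain it through its final Step 1. Initially, (A.2) follows from (5).

Consider the processing of a block $B$ with top $v$.

*Step 1* moves load inside individual zones. It preserves (A.2), and all loads remain at most $q$.

*Step 2.* A node that gives part of its opening remains the last fractional node for as long as it is fractional. It therefore never receives in this step. Every receiving node $i$ starts with $\ell(i)\le qy_i$ by (A.2), and keeps this inequality under transfers.

If $B$ is unmarked, then $B^\circ$ now has no full node and at most one fractional node. Its total opening $\eta$, which Step 2 does not change, is thus less than one. Summing (A.2) as it stood before Step 2 gives

$$\ell(W)\le q\eta<q. \tag{A.3}$$

*Step 3.* If $v$ is already full, its load does not change. Otherwise, let $\delta\ge0$ be the opening that $v$ receives. Its load rises by at most $q\delta$, so (A.2) gives $\ell(v)\le qy_v\le q$ after the transfer.

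Suppose that $v$ remains non-full. If $B$ is marked, $Z(v)$ does not grow, and (A.2) is preserved. If $B$ is unmarked, then $\delta=\eta$ and $Z(v)$ gains $W$. By (A.3), the load of the zone rises by at most $q\delta$, so (A.2) is again preserved.

*Step 4* moves load only when $B$ is unmarked, and only inside $W$. By (A.3), all loads there remain below $q$.

Processing $B$ affects (A.2) for no other node whose block is still unprocessed. This completes the induction. ■

**Property A3.** At the end, each demand has a movable share on at most two residual nodes of unmarked blocks.

*Proof.* If demand $k$ has a movable share on the residual node of $B$, then $B\in\mathcal B_k$, as shown in Property A1. Suppose that two unmarked blocks $B$ and $C$ on the same leg both carry such a share, with $C$ after $B$.

Since $C$ has a residual node, $\tau(C)$ is full. The block preceding $C$ on the leg is therefore marked. It differs from the unmarked block $B$, so it comes after $B$. But then Step 4 for $B$ parked the share of $k$, a contradiction.

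Each leg thus contributes at most one node, and there are at most two legs. ■

**The reduced solution.** Let $Q$ be the final set of full nodes, $P$ the set of ports, and $R$ the set of residual nodes. Put

$$K=Q\cup P\cup\{i\in R:y_i\ge1/2\},\qquad L=R\setminus K,$$

and use the split assignment $z+\hat z$. Its support lies in $K\cup L$, and Property A2 gives condition 1 of Definition 3.1.

Nodes of $L$ are not ports, so they carry only movable shares, and (A.1) gives condition 2. The residual node of a marked block is a port, so every node of $L$ belongs to an unmarked block. Property A3 then gives condition 3.

Each marked block $B$ has at most one port and has a full node in $B^\circ$. The sets $B^\circ$ are disjoint, so $|P|\le|Q|$. Therefore

$$|K|+2\sum_{i\in L}y_i\le2|Q|+2\sum_{i\in R}y_i\le2\Lambda.$$

The procedure makes $O(|N|)$ transfers and at most $O(|N||D|)$ parking operations, so it runs in polynomial time. ■

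### A.2. Proof of Property 3.2

Let $\ell_j\le q$ be the load of $j\in K$ in the reduced solution. Each demand has a positive share on $K$, because it has at most two shares on $L$ and both are below $1/2$. We may therefore define

$$\rho_i^k=\frac{z_i^k}{2y_i}\quad(i\in L),\qquad \lambda_j^k=\frac{z_j^k}{\sum_{h\in K}z_h^k}\quad(j\in K).$$

Conditions 2 and 3 of Definition 3.1 give

$$\sum_{i\in L}\rho_i^k\le1\quad\forall k\in D,\qquad\sum_kd_k\rho_i^k\le\frac q2\quad\forall i\in L. \tag{A.4}$$

For $s\in[0,1]^L$, give demand $k$ the share $\rho_i^ks_i$ on each $i\in L$, and the share

$$\lambda_j^k\Big(1-\sum_{i\in L}\rho_i^ks_i\Big)$$

on each $j\in K$. By (A.4), this is a split assignment with load at most $q/2$ on every node of $L$. It does not use the nodes of $L$ with $s_i=0$.

Its load on $j\in K$ is

$$\ell_j(s)=\sum_kd_k\lambda_j^k-\sum_{i\in L}c_{ji}s_i,\qquad\text{where } c_{ji}=\sum_kd_k\lambda_j^k\rho_i^k\ge0.$$

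Since $\sum_j\lambda_j^k=1$, (A.4) also gives

$$\sum_{j\in K}c_{ji}\le\frac q2\qquad\forall i\in L. \tag{A.5}$$

Start from $s_i=2y_i$, where $\ell_j(s)=\ell_j$ for all $j$, and from $J=K$. At each stage let $F=\{i\in L:0<s_i<1\}$. Apply the following rules as long as one of them is applicable.

- If some $j\in J$ satisfies $\ell_j+\sum_{i\in F}c_{ji}s_i\le(1+\gamma)q$, remove it from $J$.
- If $|F|>|J|$, choose a nonzero vector $\Delta$ supported on $F$ with $\sum_ic_{ji}\Delta_i=0$ for all $j\in J$. Change its sign if needed so that $\sum_i\Delta_i\le0$. Move $s$ along $\Delta$ until a coordinate of $F$ reaches 0 or 1.

Each application shrinks $J$ or $F$, so there are at most $|N|$ of them. Throughout, $\ell_j(s)=\ell_j$ for $j\in J$, and $\sum_is_i\le2\sum_{i\in L}y_i$.

When no rule applies, raise all coordinates in $F$ to 1. Let $S$ consist of $K$ and the nodes of $L$ whose coordinate equals 1.

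*Loads.* For a node $j$ still in $J$, raising coordinates can only lower its load, which is therefore at most $q$. If $j$ was removed, only the coordinates in $F$ at that moment changed afterwards, and they stayed nonnegative. Its final load is at most the value of $\ell_j+\sum_{i\in F}c_{ji}s_i$ at that moment, which is at most $(1+\gamma)q$.

*Number of instances.* Consider $s$ just before the final raising. We have $|F|\le|J|$, and every $j\in J$ satisfies $\sum_{i\in F}c_{ji}s_i>(1+\gamma)q-\ell_j$. By (A.5),

$$\sum_{i\in F}s_i\ \ge\ \frac2q\sum_{j\in J}\sum_{i\in F}c_{ji}s_i\ \ge\ \sum_{j\in J}\Big(2+2\gamma-\frac{2\ell_j}q\Big).$$

The final raising thus increases $\sum_is_i$ by

$$|F|-\sum_{i\in F}s_i\ \le\ \sum_{j\in J}\Big(\frac{2\ell_j}q-1-2\gamma\Big)\ \le\ (1-2\gamma)\sum_{j\in J}\frac{\ell_j}q\ \le\ (1-2\gamma)\frac{d(D)}q.$$

The second inequality uses $\ell_j\le q$, and the third uses $\gamma\le1/2$. Hence

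$$|S|\le|K|+2\sum_{i\in L}y_i+(1-2\gamma)\frac{d(D)}q=\omega+(1-2\gamma)\frac{d(D)}q.\qquad■$$
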